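# Mode Collapse in Well-Specified Variational Inference: Sharp Exponential and Doubly Exponential Times for Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When the posterior belongs to the variational exponential family, the negative Evidence Lower Bound (ELBO) has a single critical point, and natural gradient descent reaches it in one step. Local analyses suggest that Euclidean gradient descent loses only a condition number. We show that it can lose far more, and we determine how much. Let $L_0$ be the initial Kullback–Leibler divergence. In hierarchical families with one binary global variable and $n$ local variables, gradient descent started at the prior collapses onto one value of the global variable for a time exponential in $n$. That value may have exponentially small posterior probability. Collapse occurs even for product posteriors, where the condition number is polynomial and the gradient flow takes time $\exp((1+o(1))L_0)$. Over all exponential families, we prove that the worst-case time is $\exp(\exp(L_0/2+O(\log L_0)))$. The upper bound is dimension-free. The lower bound holds in dimension three, with a Fisher matrix arbitrarily close to the identity on the whole segment from the initialization to the optimum.

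## 1 Introduction

Variational inference (VI) replaces a posterior $p$ by a member $q_\phi$ of a tractable family, chosen by maximizing the ELBO. Up to an additive constant, the negative ELBO is
$$L(\phi)=D_{\mathrm{KL}}(q_\phi\,\|\,p).$$
The most favorable setting is an exponential family that contains the posterior, $p=q_{\phi^*}$. There is then no approximation error and no spurious critical point, so any failure is due to the optimizer.

Bohara and Esposito (2025) study this setting through the spectrum of the Fisher matrix on the segment, or ray, between a parameter and $\phi^*$. Natural gradient descent (NGD) stays on its initial ray and contracts at a universal rate. For Euclidean gradient descent (GD), they obtain a one-step contraction governed by the condition number of the ray through the *current* iterate. Since GD changes rays as it moves, this leaves its running time open. How long does GD take, and how much of that can be predicted from the initial ray?

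We answer both questions. The main obstruction is a feedback effect. A region that has slightly more mass under $q_\phi$ is fitted faster. It therefore achieves a better ELBO and receives still more mass. The rest of the space soon has so little mass that its parameters stop moving, although the posterior may give it substantial probability.

### 1.1 Contributions

1. We prove that GD collapses for an exponentially long time in hierarchical families with a binary global variable, for any standardized family of local variables. Typically it selects the value with the larger prior-averaged log-likelihood, regardless of which value has the larger evidence (Theorem 1).
2. For product posteriors in these families, we find the exact exponent: the gradient flow needs time $\exp((1+o(1))L_0)$. The ray condition number is only $O(n^2)$, and GD on the smaller mean-field family needs $O(\log n)$ steps (Corollary 1).
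3. We bound the convergence time in every exponential family using only $L_0$, the accuracy and the spectrum on the initial ray (Theorem 2).
4. We show that this doubly exponential bound is sharp, including the constant $1/2$ in its top exponent, for every ray condition number greater than one (Theorem 3, Corollary 2).

## 2 Related Work

### 2.1 Convergence Guarantees vs. Mode Collapse

Natural gradients (Amari, 1998) are the standard tool for models with global and local variables (Hoffman et al., 2013). Rates are known in conjugate models (Wu and Gardner, 2024) and, under further assumptions, beyond them (Sun et al., 2025; Guilmeau et al., 2026). Euclidean methods have polynomial guarantees for location-scale families and smooth, strongly log-concave targets (Domke et al., 2023; Kim et al., 2023). The closest work to ours is Bohara and Esposito (2025), whose setting and identities we use. Our lower bounds are consistent with their one-step estimate. They show that its constants can deteriorate drastically along the trajectory.

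Mode collapse has been analyzed for Gaussian mixture targets with separated modes (Soletskyi et al., 2025; Fogliani et al., 2026). Khoo and Pan (2026) give positive results for restricted Boltzmann machines fitted to Ising models. Here collapse occurs for product targets, in a family whose objective has exactly one critical point.

### 2.2 Non-convex Optimization

Du et al. (2017) construct objectives on which GD spends exponential time near saddle points. Softmax policy gradient is closer to our problem, since the ELBO is a KL-regularized bandit objective for a log-linear policy. Mei et al. (2020a) prove rates that depend on action probabilities along the trajectory, and Mei et al. (2020b) exhibit plateaus caused by poor initialization. Li et al. (2023) prove an exponential lower bound from uniform initialization, by compounding delays through a specially built Markov decision process. Our hierarchical examples need no such chain, and they start where the Fisher matrix is the identity.

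The rich-get-richer effect is familiar from mixture-of-experts training (Shazeer et al., 2017). To our knowledge, neither its consequences for the running time of exponential-family VI nor the worst-case law of Corollary 2 has been established before.

## 3 Preliminaries

**Definition 1 (Exponential Family).** Let $q_\phi$ have density $\exp(\langle\phi,T\rangle-A(\phi))$ with respect to a base measure. Its Fisher matrix is $H(\phi)=\nabla^2A(\phi)=\mathrm{Cov}_{q_\phi}(T)$.

**Assumption 1.** The function $A$ is finite on $\mathbb R^d$, $H$ is positive definite everywhere, and $p=q_{\phi^*}$.

Write $\delta=\phi-\phi^*$. Then (Bohara and Esposito, 2025, Theorems 1 and 4)
$$L(\phi)=\int_0^1 \tau\,\delta^\top H(\phi^*+\tau\delta)\,\delta\,d\tau,\qquad \nabla L(\phi)=H(\phi)\delta. \tag{1}$$
In particular, the unit NGD step $\phi-H(\phi)^{-1}\nabla L(\phi)$ equals $\phi^*$.

**Definition 2 (Ray-wise Spectral Bounds).** Let $\alpha(\phi)$ and $\beta(\phi)$ be the smallest and largest eigenvalues of $H$ over the segment $[\phi^*,\phi]$. For an initialization $\phi_0$, put
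$$\alpha_0=\alpha(\phi_0),\qquad \kappa_0=\beta(\phi_0)/\alpha_0,\qquad L_0=L(\phi_0).$$

**Definition 3 (Gradient Descent and Elapsed Time).** GD is the iteration $\phi_{k+1}=\phi_k-\gamma_k\nabla L(\phi_k)$ with $\gamma_k>0$. Its elapsed time is $t_k=\sum_{j<k}\gamma_j$. A step is *stable* if $\gamma_k\lambda_{\max}(H(\phi_k))\le1/2$. The gradient flow is $\dot\phi=-\nabla L(\phi)$.

On bounded time intervals, the flow is the limit of GD as the steps tend to zero. Our lower bounds for GD therefore also hold for the flow.

**Lemma 1 (Distance Decrease).** *Let $V(\phi)=\delta^\top H(\phi)\delta$. A stable step satisfies $\|\delta_{k+1}\|^2\le\|\delta_k\|^2-\gamma_kV(\phi_k)$. The flow satisfies $\frac{d}{dt}\|\delta\|^2=-2V(\phi)$.*

*Proof.* Expand $\|(I-\gamma_kH)\delta_k\|^2$ and use $\gamma_kH^2\preceq H$. The second claim is immediate from (1). ∎

## 4 Geometric Structure of Hierarchical Families

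Let $\nu$ be a prior for one local variable, and let $S$ be an $\mathbb R^r$-valued statistic with mean zero and identity covariance under $\nu$. Assume that
$$a(u)=\log\int e^{\langle u,S\rangle}d\nu$$
is finite on $\mathbb R^r$, and write $m=\nabla a$. Note that $a\ge0$.

**Definition 4 (Hierarchical Family).** For a global variable $s\in\{\pm1\}$ and local variables $z_1,\dots,z_n$, let
$$q_\phi(s,dz)\propto\exp\Big(hs+\sum_{i=1}^n\langle b_i+sJ_i,S(z_i)\rangle\Big)\prod_{i=1}^n\nu(dz_i),\qquad \phi=(h,b,J).$$

The point $\phi_0=0$ is the prior, and $H(0)=I$. Given $s=+1$, the local variables are independent with parameters $u_i=b_i+J_i$. Given $s=-1$, their parameters are $v_i=b_i-J_i$. Moreover,
$$\pi:=q_\phi(s=+1)=\frac1{1+e^{-\theta}},\qquad \theta=2h+\sum_i\big(a(u_i)-a(v_i)\big).$$
Denote the posterior values of $h,u_i,v_i,\pi$ by $h^*,x_i,x_i',\pi^*$. Define
$$\psi(x,u)=\nabla^2a(u)(x-u),\qquad g(x,u)=\langle m(u),x-u\rangle,$$
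$$W=2(h^*-h)+\sum_i\big(g(x_i,u_i)-g(x_i',v_i)\big),\qquad F=\pi(1-\pi)W.$$
Let $K(x,u)=a(x)-a(u)-g(x,u)$ be the local KL divergence, and let $\mathrm{kl}$ be the binary one.

**Lemma 2 (Objective, Fisher Matrix and Updates).** *The objective is*
$$L=\mathrm{kl}(\pi\|\pi^*)+\pi\sum_iK(x_i,u_i)+(1-\pi)\sum_iK(x_i',v_i). \tag{2}$$
*A GD step of size $\gamma$ in $(h,b,J)$ changes the coordinates by*
$$\begin{aligned}\Delta h&=2\gamma F,\\ \Delta u_i&=2\gamma\,[\pi\psi(x_i,u_i)+Fm(u_i)],\\ \Delta v_i&=2\gamma\,[(1-\pi)\psi(x_i',v_i)-Fm(v_i)].\end{aligned} \tag{3}$$
*If $|m|\le C_0$ and $\lambda I\preceq\nabla^2a\preceq C_0I$ at every $u_i$ and $v_i$, with $\lambda\le1$, then*
$$\frac{c\,\lambda\,\pi(1-\pi)}{n}\,I\preceq H(\phi)\preceq Cn\,I, \tag{4}$$
*where $c,C>0$ depend only on $C_0$.*

*Proof.* Equation (2) is the chain rule for KL divergence. For a direction $\dot\phi$, conditioning on $s$ gives
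$$\dot\phi^\top H\dot\phi=\pi\sum_i\dot u_i^\top\nabla^2a(u_i)\dot u_i+(1-\pi)\sum_i\dot v_i^\top\nabla^2a(v_i)\dot v_i+\pi(1-\pi)\dot\theta^2, \tag{5}$$
where $\dot\theta=2\dot h+\sum_i(\langle m(u_i),\dot u_i\rangle-\langle m(v_i),\dot v_i\rangle)$. Also,
$$\|\dot\phi\|^2=\dot h^2+\tfrac12(\|\dot u\|^2+\|\dot v\|^2).$$
In the direction $\delta$ we have $\dot\theta=-W$, so polarizing (5) and using (1) gives (3). The inequality $|\dot\theta-2\dot h|\le C_0\sqrt n(\|\dot u\|+\|\dot v\|)$ gives (4). ∎

Both parts of the feedback are visible in (3). Each branch learns at a rate proportional to its probability. Progress in a branch then changes the log-odds $\theta$ through a sum of $n$ terms.

**Example (Ising model on a star).** Let $z_i$ be uniform on $\{\pm1\}$ and $S(z)=z$. Then $a=\log\cosh$, the family consists of all Ising models on a star with $n$ leaves, and $\phi_0=0$ is the uniform distribution.

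## 5 Mode Collapse of Euclidean Gradient Descent

**Assumption 2.** All $x_i,x_i'$ lie in a fixed compact set $\mathcal X\subset\mathbb R^r\setminus\{0\}$, and one of the following holds.

- **(P) Product case.** We have $x_i=x_i'$ for all $i$, and $h^*>0$ is fixed.
- **(G) Extensive case.** We have $c_1n\le h^*\le c_2n$ for fixed $c_1,c_2>0$.

The sign of $h^*$ is a matter of labeling. Since $S$ is centered, $2h^*$ is the log-likelihood ratio of $s=+1$ against $s=-1$, averaged over the prior of the local variables. With one observation per local variable, it is a sum of $n$ terms. Case (G) is thus the typical one, in which their average does not vanish.

Define
$$E=\sum_i a(x_i)=D_{\mathrm{KL}}\big(\nu^{\otimes n}\,\|\,p(\cdot\mid s=+1)\big),\qquad \ell_*=\log\frac1{p(s=+1)}.$$
The quantity $E$ is of order $n$.

**Theorem 1 (Exponentially Long Collapse).** *Let Assumption 2 hold, and fix $\varepsilon\in(0,1)$ and $\Gamma\ge1$. There are $c,\bar\gamma>0$ such that the following hold for all large $n$, with $\phi_0=0$.*

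*(a) Run GD with arbitrary steps $\gamma_k\le\bar\gamma$ in case (P), or $\gamma_k\le\Gamma/n$ in case (G). Whenever $t_k\le e^{(1-\varepsilon)E}$,*
$$L(\phi_k)\ge\min\{cn,\ \ell_*-o(1)\},\qquad\text{and}\qquad q_{\phi_k}(s=-1)\le e^{-cn}\ \text{ if }t_k\ge1. \tag{6}$$

*(b) Suppose $S$ is bounded. Replace $\nabla L$ by the sample covariance of $T$ and $\log(q_\phi/p)$ over $B\ge2$ fresh draws from $q_\phi$. Use a constant step $\gamma\le\min\{\bar\gamma/n,\,Bn^{-12}\}$. With probability $1-o(1)$, (6) holds for all $k\le e^{(1-\varepsilon)E}/B$.*

*(c) Suppose $S$ is bounded. In case (P), the gradient flow has $L\le e^{-n}$ at time $e^{(1+\varepsilon)E}$.*

The estimator in (b) is the leave-one-out score-function estimator of black-box VI (Richter et al., 2020).

*Proof sketch.* An induction shows that $F$ stays positive on a short initial time interval. By its end, $\theta$ is of order $n$ while each $v_i$ is still near zero. The $u_i$ then converge to $x_i$, which raises $\theta$ to nearly $E$. From that point, $h$ and the $v_i$ move at speed about $e^{-E}$. Appendix A gives the full proof. ∎

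**Example (selecting the wrong hypothesis).** On the Ising star, take $x_i=1/2$, $x_i'=2$ and $h^*=n/2$. The posterior log-odds are $n(1+\log\cosh\frac12-\log\cosh2)<-n/5$. For exponentially long, GD assigns probability at least $1-e^{-cn}$ to a hypothesis whose posterior probability is below $e^{-n/5}$.

In case (G) the initial ray may itself be badly conditioned. In case (P) it gives no sign of exponential slowness.

**Corollary 1 (Exact Exponent for Product Posteriors).** *Consider case (P) with $S$ bounded, and fix a tolerance $\epsilon\in(0,\ell_*)$.*

1. *The ray condition number is $\kappa_0=O(n^2)$.*
2. *The gradient flow first reaches $L\le\epsilon$ at time $\exp((1+o(1))L_0)$.*
3. *GD with any steps $\gamma_k<2/\beta(\phi_k)$ needs at least $\exp((1-o(1))L_0)$ iterations.*
4. *On the subfamily $J=0$, which also contains $p$, GD with a small constant step needs $O(\log n)$ iterations.*

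The steps in item 3 are exactly those allowed in Theorem 8 of Bohara and Esposito (2025).

*Proof.* On the initial ray, $u_i=v_i$ is bounded and $\pi\in[1/2,\pi^*]$. Hence (4) gives item 1. Since $L_0=E+\log\cosh h^*$, item 2 follows from Theorem 1(a) and (c).

Evaluate (5) at $\phi^*$ with $\dot u_i=m(x_i)$, $\dot v_i=0$ and $\dot h=0$. This gives $\beta(\phi)\ge\lambda_{\max}(H(\phi^*))\ge cn$ for every $\phi$. The steps in item 3 are therefore $O(1/n)$, and Theorem 1(a) applies.

When $J=0$, GD splits into $n+1$ independent iterations. By Lemma 1, each stays in a fixed ball, where (1) makes it a uniform contraction. This gives item 4. ∎

Enlarging a family that already contains the posterior can thus turn logarithmic time into exponential time. Some bound on the steps is necessary in Theorem 1, because $H(0)=I$ makes a first step of size one coincide with NGD.

## 6 Two-sided Bounds on the Convergence Time

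We now determine what the initial ray guarantees in an arbitrary exponential family.

### 6.1 A Dimension-free Upper Bound

**Theorem 2 (Universal Guarantee).** *Under Assumption 1, let $L_0\ge1$ and $0<\epsilon\le1$. Consider the gradient flow, or GD with stable steps along which $L\le L_0$. The time $t$ elapsed before $L\le\epsilon$ first holds satisfies*
$$\alpha_0t\le\frac{34L_0}{\epsilon^2}\exp\Big(\sqrt{2\kappa_0L_0}\,\big(3e^{L_0/2}+\sqrt{2/\epsilon}\big)\Big).$$

*Proof.* By (1) and Lemma 1, $\|\delta\|^2\le\|\delta_0\|^2\le2L_0/\alpha_0$ along the trajectory. Fix a point of the trajectory with $L>\epsilon$, and put $q=q_\phi$ and $Y=\langle\delta,T-\mathbb E_pT\rangle$. Under $p$, the variable $Y$ has mean zero and variance at most $\sigma^2:=2\kappa_0L_0$.

Let $\Lambda=\log\mathbb E_pe^Y$ and $\mu=\mathbb E_qY$. Then $dq/dp=e^{Y-\Lambda}$, $L=\mu-\Lambda$ and $V=\mathrm{Var}_qY$. By Lemma 1, it suffices to prove
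$$V\ge\frac{\epsilon^2}{17}\exp\Big(-\sigma\big(3e^{L_0/2}+\sqrt{2/\epsilon}\big)\Big). \tag{7}$$
The right side is below $1/(L_0+2)$, so we may assume $V\le1/(L_0+2)$.

First we bound $\mu$. The event $U=\{Y\ge\mu-1\}$ has $q(U)\ge1-V$. Data processing gives $L_0\ge q(U)\log(1/p(U))-\log2$, and hence $p(U)\ge e^{-L_0}/(2e)$. Chebyshev's inequality under $p$ now yields
$$\Lambda\le\mu\le1+3\sigma e^{L_0/2}. \tag{8}$$

Next let $w=\sigma\sqrt{2/\epsilon}$ and $U'=\{Y\ge-w\}$. Cantelli's inequality gives $p(U')\ge1/(1+\epsilon/2)$. Jensen's inequality gives $\Lambda\ge\log p(U')+\mathbb E_p[Y\mid U']$. Since $dp/dq\le e^{\Lambda+w}$ on $U'$, Cauchy–Schwarz shows that
$$\epsilon<\mu-\Lambda\le\frac\epsilon2+\mathbb E_p[\mu-Y\mid U']\le\frac\epsilon2+\Big(\tfrac32e^{\Lambda+w}V\Big)^{1/2}.$$
Thus $V\ge\epsilon^2e^{-\Lambda-w}/6$, and (8) gives (7). ∎

### 6.2 A Matching Lower Bound

Inequality (8) suggests the worst case. A posterior component of probability about $e^{-L_0}$ can lie at distance nearly $e^{L_0/2}$ while barely affecting the covariance. The next theorem shows that GD can be drawn onto such a component.

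**Theorem 3 (Doubly Exponential Plateau).** *There are absolute constants $c,C>0$ with the following property. For every large $R$, there is a three-dimensional instance satisfying Assumption 1 with $|L_0-R^2/2|\le C$ and*
$$\|H(\phi)-I\|\le C/L_0\qquad\text{for all }\phi\in[\phi^*,\phi_0].$$
*On this instance, the gradient flow and GD with any stable steps satisfy*
$$L\ge L_0-3\log L_0-C\qquad\text{up to time}\qquad\exp\big(c\,e^{L_0/2}/L_0^2\big).$$

*Proof sketch.* The posterior is a nearly standard Gaussian mixed with a rare, distant, degenerate Gaussian. A small anisotropy moves GD off the ray, and the rare component takes over. Fitting that component drives the weight of the main one down to a doubly exponentially small value. Appendix B gives the full proof. ∎

Let $\mathcal T(\bar L,\kappa)$ be the supremum of $\alpha_0t$, where $t$ is the time at which the gradient flow first reaches $L\le1$. The supremum is over all dimensions and all instances satisfying Assumption 1 with $L_0\le\bar L$ and $\kappa_0\le\kappa$.

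**Corollary 2 (Worst-case Time).** *For every fixed $\kappa>1$, as $\bar L\to\infty$,*
$$\log\log\mathcal T(\bar L,\kappa)=\bar L/2+O(\log\bar L).$$
*In contrast, $\mathcal T(\bar L,1)=\frac12\log\bar L$ for $\bar L\ge1$.*

*Proof.* Combine Theorem 2 with Theorem 3 for $R^2/2=\bar L-C$. If $\kappa_0=1$, then $H=\alpha_0I$ on the initial ray. The flow stays on that ray, and $L=L_0e^{-2\alpha_0t}$. ∎

## 7 Conclusion

A well-specified exponential family does not protect Euclidean GD from mode collapse. One discrete global variable is enough to make the running time exponential, and the worst case over all families is doubly exponential in the initial divergence. An exact NGD step solves each of these problems. Our lower bounds concern plain and stochastic GD within the stated step ranges. They do not cover momentum, coordinate-wise adaptive methods or unrestricted line search.

## Appendix A: Detailed Proofs for Section 5

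To cover stochastic gradients, we study perturbed iterates
$$\phi_k=\bar\phi_k+e_k,\qquad\bar\phi_k=-\sum_{j<k}\gamma_j\nabla L(\phi_j),\qquad\|e_k\|\le n^{-4}.$$
The coordinates $\bar h,\bar u_i,\bar v_i$ of $\bar\phi_k$ have increments (3), evaluated at $\phi_k$. Every conclusion about $\phi_k$ uses the error bound only up to index $k$. We drop the index $k$ when it is clear.

Constants $c,C$ and $O(\cdot)$ depend only on the local family, $\Gamma$ and the constants in Assumption 2. The symbol $\Theta(X)$ denotes a quantity between $cX$ and $CX$. We choose a small $\xi>0$ and set $t_*=\xi^3$. We then choose a small $\zeta>0$, next a small $\bar\gamma$, and finally a large $n$.

Near $u=0$, uniformly in $x\in\mathcal X$,
$$m(u)=u+O(|u|^2),\qquad\psi(x,u)=x+O(|u|),\qquad\nabla_ug(x,u)=x+O(|u|).$$

**Lemma 3 (Onset of Collapse).** *With the steps of Theorem 1(a), $L(\phi_k)\ge cn$ whenever $t_k\le t_*$. If $t_{k_1}\le t_*<t_{k_1+1}$, then at index $k_1$, for every $i$,*
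$$|u_i-x_i|\le(1-t_*)|x_i|,\qquad|v_i|\le\zeta/2,\qquad-1/2\le h\le n/2. \tag{9}$$

In both cases we will obtain $|u_i|,|v_i|\le C\xi^2$ for $t_k\le t_*$. The bound on $L$ then follows from (2), since $\mathcal X$ is bounded away from zero.

### A.1 Proof of Lemma 3 in Case (P)

Define
$$N_k=\sum_{j<k}\gamma_j\big[(2\pi_j-1)_++2F_jt_j\big].$$
We prove by induction, for $t_k\le t_*$, that $F_j>0$ for all $j<k$ and that
$$|b_i-tx_i|\le\xi t+n^{-4},\qquad|J_i-Nx_i|\le\sqrt\xi\,N+n^{-3},\qquad N\le t/\xi. \tag{10}$$
This holds at $k=0$. Assume it holds up to index $k$. Then $\bar h$ and $N$ are nonnegative and nondecreasing up to that index.

Let $\varrho=\max_i\max(|u_i|,|v_i|)$. By (10),
$$\varrho\le C(t+N+n^{-3})\le C\xi^2,\qquad\varrho^2\le C(\xi t+n^{-6}).$$
Integrating along the segment from $v_i$ to $u_i$ gives
$$a(u_i)-a(v_i)=2\langle b_i,J_i\rangle+O(\varrho^2|J_i|)=2tN|x_i|^2+O(\sqrt\xi\,tN+tn^{-3}+n^{-6}),$$
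$$g(x_i,u_i)-g(x_i,v_i)=2\langle x_i,J_i\rangle+O(\varrho|J_i|)=2N|x_i|^2+O(\sqrt\xi\,N+n^{-3}).$$
Summing over $i$, we obtain
$$\theta=2\bar h+\Theta(ntN)+O(tn^{-2}+n^{-4}),\qquad W=2(h^*-\bar h)+\Theta(nN)+O(n^{-2}). \tag{11}$$

**Step 1: short times.** Put $X=1+nN+\sqrt n\,\bar h$. Suppose $t_k\le\Lambda n^{-1/2}$ with $\Lambda\ge1$. For $j<k$, (11) gives
$$F_j\le CX_j,\qquad |2\pi_j-1|\le|\theta_j|\le C\Lambda X_jn^{-1/2}.$$
Hence $X_{j+1}\le(1+C\Lambda\sqrt n\,\gamma_j)X_j$, and
$$X_k\le e^{C\Lambda^2}. \tag{12}$$
The same argument applies at earlier indices. In particular, $|F_j|\le C$ and $|\theta_j|\le Cn^{-1/2}$ at every $j\le k$ with $t_j\le n^{-1/2}$.

**Step 2: positivity of $F$.** In the sum $\bar h_k=2\sum_{j<k}\gamma_jF_j$, the terms with $t_j\le n^{-1/2}$ contribute at most $C(n^{-1/2}+\bar\gamma)\le h^*/4$. The other terms contribute at most $\sqrt nN_k$, which is absorbed by the term $\Theta(nN)$ in (11). Thus $W_k\ge h^*$ and $F_k>0$. The same bound on $W$ holds at all earlier indices.

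**Step 3: upper bounds on $F$.** Steps 1 and 2 give $F_j\ge h^*/8$ when $t_j\le n^{-1/2}$. Therefore $\bar h\ge c\min(t,n^{-1/2})$, which absorbs the error $O(tn^{-2})$ in (11). It follows that
$$\theta\ge cntN-Cn^{-4},\qquad F\le C(1+nN)e^{-cntN}. \tag{13}$$
We deduce
$$Ft\le C,\qquad F\le C\sqrt n,\qquad FN\le C\xi^2. \tag{14}$$
The first bound is immediate from (13). The second follows from the first and Step 1. For the third, use $N\le\xi^2$ and distinguish two ranges:

- If $t\ge n^{-1/2}/\xi$, then $nN^2e^{-cntN}\le C/(nt^2)\le C\xi^2$.
- Otherwise (12) gives $nN^2\le e^{C/\xi^2}/n\le\xi^2$.

**Step 4: closing the induction.** Write $\psi_i=\psi(x_i,\cdot)$. By (3) and (14),
$$-\nabla_{b_i}L=\pi\psi_i(u_i)+(1-\pi)\psi_i(v_i)+F\big(m(u_i)-m(v_i)\big)=x_i+O(\xi^2).$$
By (13), $2\pi-1\ge-Cn^{-4}$. Also, $m(u_i)+m(v_i)=2tx_i+O(\xi t+n^{-4})$. Hence
$$\begin{aligned}-\nabla_{J_i}L&=(2\pi-1)\psi_i(v_i)+\pi\big(\psi_i(u_i)-\psi_i(v_i)\big)+F\big(m(u_i)+m(v_i)\big)\\&=\big[(2\pi-1)_++2Ft\big]\big(x_i+O(\xi)\big)+O(N+n^{-3}).\end{aligned}$$
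These estimates hold at every $j\le k$. If $t_{k+1}\le\xi^3$, summing them with weights $\gamma_j$ gives, at index $k+1$,
$$|b_i-tx_i|\le C\xi^2t+n^{-4},\qquad|J_i-Nx_i|\le C\xi N+C\xi^3n^{-3}+n^{-4}.$$
Moreover, $N\le Ct$ by (14). For small $\xi$, these bounds imply (10).

**Step 5: collapse.** We have $(2\pi-1)_++2Ft\ge ct$. Indeed, either $\pi\ge3/4$, or $\pi\in[1/4,3/4]$ and $F\ge3h^*/16$. Thus
$$N_k\ge c\sum_{j<k}\gamma_jt_j\ge c\,t_k(t_k-\bar\gamma)/2.$$
By (13), $\theta\ge cn\bar\gamma^3-1$ whenever $2\bar\gamma\le t\le t_*$.

The bracket in the update for $v_i$ is always $O(1)$ by (14), and it is $o(1)$ once $t\ge2\bar\gamma$. So $|v_i|\le C\bar\gamma$ throughout. At index $k_1$,
$$u_i=2b_i-v_i=2t_*x_i+O(\xi t_*+\bar\gamma),\qquad-n^{-4}\le h\le C\sqrt n.$$
This gives (9). ∎

### A.2 Proof of Lemma 3 in Case (G)

Put $d_k=2\gamma_kF_k=\bar h_{k+1}-\bar h_k$, and define
$$\Lambda_0=0,\qquad\Lambda_{k+1}=(1+d_k)\Lambda_k+2\gamma_k\pi_k.$$
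We prove by induction, for $t_k\le t_*$, that $d_j>0$ for all $j<k$ and that
$$\bar h\le\log n,\qquad|\Lambda-2t|\le n^{-1/4},\qquad|u_i-\Lambda x_i|\le\xi\Lambda+n^{-2},\qquad|v_i|\le n^{-2/3}. \tag{15}$$
This holds at $k=0$. Assume it holds up to index $k$, and let $t_{k+1}\le t_*$.

At each index up to $k$, (15) gives $c_1n\le W\le Cn$ and $\theta\ge2\bar h+cn\Lambda^2-o(1)$. Consequently $\pi_j\ge1/3$ and
$$0<d_j\le Cn\gamma_je^{-2\bar h_j-cn\Lambda_j^2}\le Ce^{-2\bar h_j},\qquad\gamma_j(1-\pi_j)\le Cd_j/n. \tag{16}$$

**The bound on $\bar h$.** By (16), $e^{2\bar h_{j+1}}-e^{2\bar h_j}\le Cn\gamma_j$. Hence $\bar h_{k+1}\le\frac12\log(1+Cn)\le\log n$.

**The bound on $v_i$.** By (3), (15) and (16),
$$\bar v_{i,j+1}=(1-d_j)\bar v_{i,j}+O(d_j/n).$$
The factor $|1-d_j|$ is bounded, and it exceeds one only if $d_j>2$. This happens at most $C$ times, because $d_j\le Ce^{-2\bar h_j}$. Thus $|v_{i,k+1}|\le C(\log n)/n$.

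**The bound on $\Lambda$.** Splitting according to whether $\Lambda_j\le n^{-1/3}$ gives
$$\sum_{j\le k}d_j\Lambda_j\le n^{-1/3}\log n+Cne^{-cn^{1/3}}. \tag{17}$$
The required bound follows from (16), (17) and
$$\Lambda_{k+1}-2t_{k+1}=\sum_{j\le k}\big(d_j\Lambda_j-2\gamma_j(1-\pi_j)\big).$$

**The bound on $u_i$.** The error $w_j=\bar u_{i,j}-\Lambda_jx_i$ satisfies $w_0=0$ and
$$|w_{j+1}|\le(1+d_j)|w_j|+Ct_*\gamma_j\pi_j+Cd_j(\Lambda_j^2+n^{-4}).$$
Let $P_j=\prod_{j<l\le k}(1+d_l)$. Then
$$\sum_{j\le k}2\gamma_j\pi_jP_j=\Lambda_{k+1},\qquad\Lambda_jP_j\le\Lambda_{k+1},\qquad\sum_{j\le k}d_jP_j\le e^{\bar h_{k+1}}\le n.$$
Together with (17), these give $|w_{k+1}|\le(Ct_*+o(1))\Lambda_{k+1}+Cn^{-3}$. This closes the induction.

At index $k_1$ we have $\Lambda=2t_*+o(1)$, so (15) implies (9). ∎

### A.3 Proof of Theorem 1(a)

Let $\mathcal G$ be the set on which, for all $i$,
$$|u_i-x_i|\le(1-t_*/2)|x_i|,\qquad|v_i|\le\zeta,\qquad-1\le h\le n.$$
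For small $\zeta$, there is $c'>0$ such that on $\mathcal G$,
$$\theta\ge n(ct_*^2-C\zeta^2)-2\ge c'n,\qquad(1-\pi)+|F|\le Cne^{-\theta}. \tag{18}$$
By convexity, $a(u_i)\ge a(x_i)-C|u_i-x_i|$. Hence, whenever $h\ge-1$, $\max_i|v_i|\le\zeta$ and $\|u-x\|^2\le n\zeta^2$,
$$\theta\ge E-Cn\zeta-2\ge(1-\varepsilon/2)E. \tag{19}$$

We show that $\phi_k\in\mathcal G$ for all $k\ge k_1$ with $t_k\le e^{(1-\varepsilon)E}$. This holds at $k_1$ by (9). Suppose it holds for $k_1\le j<k$. By (3) and (18),
$$\bar u_{i,j+1}-x_i=\big(I-2\gamma_j\pi_j\nabla^2a(u_{i,j})\big)(\bar u_{i,j}-x_i)+\gamma_j\,o(1).$$
On $\mathcal G$, the eigenvalues of $\nabla^2a(u_i)$ lie in $[c,C]$. For small $\bar\gamma$, the matrix above has norm at most $1-c\gamma_j$. Therefore, uniformly in $i$ and $k$,
$$|u_{i,k}-x_i|\le e^{-c(t_k-t_{k_1})}(1-t_*)|x_i|+o(1). \tag{20}$$
This gives the first condition defining $\mathcal G$.

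Choose a constant $t^\circ\ge1$ such that the right side of (20) is at most $\zeta$ when $t_k\ge t^\circ$. Apply (18) before time $t^\circ$ and (19) afterwards. The displacement of $h$, and of each $v_i$, since index $k_1$ is at most
$$Cn^{-4}+Cn(t^\circ+1)e^{-c'n}+Cn\,t_k\,e^{-(1-\varepsilon/2)E}=o(1).$$
By (9), the other two conditions hold as well, so $\phi_k\in\mathcal G$.

On $\mathcal G$ we have $1-\pi\le e^{-c'n}$. Since $\ell_*\le Cn$, it follows that $L\ge\mathrm{kl}(\pi\|\pi^*)\ge\ell_*-o(1)$. Lemma 3 covers the indices up to $k_1$. ∎

### A.4 Proof of Theorem 1(b)

The estimator equals $\widehat H_k\delta_k$, where $\widehat H_k$ is the unbiased sample covariance of $T$. Thus
$$e_k=-\gamma\sum_{j<k}\big(\widehat H_j-H(\phi_j)\big)\delta_j$$
is a martingale. Stop it when its norm first exceeds $n^{-4}$, or at $k_2=\lceil t^\circ/\gamma\rceil$, whichever comes first.

Before stopping, the preceding estimates give $|\langle\delta_j,T\rangle|\le Cn$. Each of the $O(n)$ coordinates of the estimator therefore has conditional variance at most $Cn^2/B$. The stopped martingale has second moment at most
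$$C(t^\circ+1)\gamma n^3/B\le C(t^\circ+1)n^{-9}.$$
By Markov's inequality, $\|e_k\|\le n^{-4}$ for all $k\le k_2$ with probability $1-o(1)$. On this event, (6) holds up to $k_2$, and the hypotheses of (19) hold at $k_2$.

Consider a later batch in which every draw has $s=+1$. It leaves $h$ and $v$ unchanged. It replaces $u-x$ by $(I-2\gamma\widehat\Sigma)(u-x)$, where $\widehat\Sigma$ is the sample covariance of $(S(z_i))_{i\le n}$. Since $0\preceq\widehat\Sigma\preceq CnI$ and $\gamma\le\bar\gamma/n$, the norm $\|u-x\|$ does not increase.

Hence (19) remains valid until a draw with $s=-1$ occurs. The probability that this happens within $e^{(1-\varepsilon)E}$ draws is at most $e^{-\varepsilon E/2}$. ∎

### A.5 Proof of Theorem 1(c)

Pass to the small-step limit in Section A.3. By (2), (18) and (20), the flow has $L\le Cn\zeta^2$ at time $t^\circ$, and hence at all later times. Lemma 1 gives $\|\delta\|\le C\sqrt n$ at all times.

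Fix a time after $t^\circ$, and suppose $\theta\ge0$. Then (2) gives $\sum_iK(x_i,u_i)\le Cn\zeta^2$. Applying (1) to the local family gives $K(x_i,u_i)\ge c\min(1,|u_i-x_i|^2)$. By Cauchy–Schwarz,
$$\sum_i|u_i-x_i|\le\Big(\sum_i\min(1,|u_i-x_i|^2)\Big)^{1/2}\Big(\sum_i\max(1,|u_i-x_i|^2)\Big)^{1/2}\le Cn\zeta.$$
Since $a$ is nonnegative and Lipschitz,
$$|\theta|\le2|h|+\sum_ia(u_i)\le E+Cn\zeta.$$
If $\theta<0$, the same argument applies with $v$ in place of $u$.

Because $S$ is bounded, $m$ and $\nabla^2a$ are bounded, and $\nabla^2a(u)\succeq e^{-C|u|}I$. We may therefore apply (4) with $\lambda=e^{-C\sqrt n}$. For small $\zeta$, it gives $H\succeq e^{-(1+\varepsilon/2)E}I$ along the flow after time $t^\circ$. Also, $H\preceq CnI$ everywhere. Lemma 1 and (1) now yield
$$L\le Cn^2\exp\big(-2(t-t^\circ)e^{-(1+\varepsilon/2)E}\big).$$
At $t=e^{(1+\varepsilon)E}$, this is below $e^{-n}$. ∎

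## Appendix B: Detailed Proof of Theorem 3

Notation is local to this appendix, and all constants are absolute.

### B.1 The Instance

Set
$$\ell=R^2/2-6\log R,\qquad D=e^{\ell/2}/R=e^{R^2/4}R^{-4},\qquad\lambda=D^2R^{-10}.$$
With $e_1,e_2,e_3$ the standard basis, define
$$w=e_2-e_1,\qquad G=R^{-2}(e_3-e_1)(e_3-e_1)^\top,\qquad M=G+\lambda ww^\top.$$
Let $T$ be the identity on $\mathbb R^3$. Take as both base measure and posterior
$$p=(1-\rho)\,\mathcal N(0,I+G)+\rho\,\mathcal N(De_1,M),\qquad\frac{\rho}{1-\rho}=e^{-\ell}.$$
Thus $\phi^*=0$. Write $\phi=(x,y,z)$, and start at $\phi_0=(0,y_0,R)$ with $y_0=R^5/D$.

Under $q_\phi$, the second component has weight $\pi=1/(1+e^{-\theta})$, where
$$\theta=Dx+\tfrac\lambda2(y-x)^2-\tfrac12\|\phi\|^2-\ell,\qquad\nabla\theta=De_1+\lambda(y-x)w-\phi.$$
Up to a constant, $A=\frac12\phi^\top(I+G)\phi+\log(1+e^\theta)$. Hence
$$H=G+(1-\pi)I+\pi\lambda ww^\top+\pi(1-\pi)\nabla\theta\nabla\theta^\top, \tag{21}$$
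and Assumption 1 holds.

On the initial ray, $\theta\le\frac12-\ell$, so $\pi\le2/(RD)^2$. Also $\|\nabla\theta\|\le2D$ there. By (21), $\|H-I\|=O(R^{-2})$ on the ray, and (1) gives $L_0=R^2/2+O(1)$.

The second component lies on the plane whose coordinates sum to $D$, so the two components are mutually singular. The chain rule for KL divergence gives
$$L(\phi)\ge\pi\ell+(1-\pi)\|\phi\|^2/2-\log2. \tag{22}$$
By Lemma 1, all iterates satisfy $\|\phi_k\|^2\le R^2+1$.

### B.2 Leaving the Ray

Consider the box
$$\mathcal U=\{0\le x\le4R^2/D,\ \ |y-y_0|\le y_0/4,\ \ |z-R|\le1/R\}.$$
On $\mathcal U$ we have $\|\phi\|^2/2\ge\ell$, so $L\ge\ell-1$ by (22). Put $Q=\langle\nabla\theta,\phi\rangle$ and $F=-\pi(1-\pi)Q$. Then
$$-\nabla L=\frac{z-x}{R^2}(e_1-e_3)-(1-\pi)\phi+\pi\lambda(y-x)(e_1-e_2)+F\nabla\theta. \tag{23}$$
Direct substitution shows that on $\mathcal U$,
$$\frac D{2R^5}\le\lambda(y-x)\le\frac{2D}{R^5},\qquad\frac D2\le\partial_x\theta\le\|\nabla\theta\|\le2D,$$
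$$Q=\theta-6\log R+O(1),\qquad|Q|\le CR^2.$$

If $F\ge0$, the last term of (23) increases $x$. If $F<0$, then $Q>0$, so $\pi\ge1/2$ and $|F|\le Qe^{-\theta}\le CR^{-6}$. In that case the last term is smaller than the third by a factor $O(1/R)$. In both cases,
$$-\partial_xL\ge c\big(R^{-1}+\pi DR^{-5}+|F|D\big),\qquad\|\nabla L\|\le CR^2(-\partial_xL).$$

As long as the earlier iterates lie in $\mathcal U$, it follows that $x_k$ increases and $\|\phi_k-\phi_0\|\le CR^2x_k$. If also $x_k\le4R^2/D$, this displacement is $O(R^4/D)$, so $\phi_k\in\mathcal U$. If GD never leaves $\mathcal U$, the theorem holds. Otherwise, the first iterate $\phi_{k_1}$ outside $\mathcal U$ has $x_{k_1}>4R^2/D$.

Consider the step that produces $\phi_{k_1}$. Stability and (21) give
$$\gamma(1-\pi+\pi\lambda)\le\tfrac12,\qquad\gamma(1-\pi+R^{-2})\le\tfrac12,\qquad\gamma\|F\nabla\theta\|\le\frac{|Q|}{2\|\nabla\theta\|}\le\frac{CR^2}D.$$
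By (23), this step leaves $y$ and $z$ at least half as large as before, up to an error $CR^2/D$. Thus $y_{k_1}\ge y_0/4$ and $z_{k_1}\ge R/3$. In particular, every coordinate of $\phi_{k_1}$ is at least $4R^2/D$, and their average is at least $R/9$.

### B.3 The Plateau

At every iterate, $\theta\ge Dx-R^2$ and $\|\nabla\theta\|\le D^2$. By (21), $\|H-M\|\le2D^4e^{-\theta}$. Hence
$$\max\{\|H-M\|,\ \|(H-M)\phi\|\}\le e^{2R^2-Dx}. \tag{24}$$
If $x\ge3R^2/D$, then (24) and stability imply $\gamma\lambda_{\max}(M)\le1$. In particular, $\gamma\le1$.

The matrix $M$ is the Laplacian of a three-vertex path with edge weights $\lambda$ and $R^{-2}$. Its nonzero eigenvalues are at least $R^{-2}$. For the steps just described, $I-\gamma M$ is therefore a symmetric stochastic matrix. It contracts the orthogonal complement of $(1,1,1)$ by a factor at most $1-\gamma/R^2$.

Define $\hat\phi_{k_1}=\phi_{k_1}$ and $\hat\phi_{k+1}=(I-\gamma_kM)\hat\phi_k$. We prove by induction that for $k\ge k_1$ with $t_k\le e^D$,
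$$x_k\ge3R^2/D,\qquad\text{and}\qquad x_k\ge2\ \text{ if }t_k-t_{k_1}\ge R^3. \tag{25}$$
Suppose this holds for $k_1\le j<k$. The stochastic matrices preserve the lower bound on the coordinates, so $\hat x_k\ge4R^2/D$. They also preserve the average. Thus, if $t_k-t_{k_1}\ge R^3$, the contraction gives $\hat x_k\ge R/9-2Re^{-R}\ge3$. By (24) and the induction hypothesis,
$$\|\phi_k-\hat\phi_k\|\le\sum_{k_1\le j<k}\gamma_je^{2R^2-Dx_j}\le(R^3+1)e^{-R^2}+e^De^{2R^2-2D}\le1/D.$$
This proves (25).

It follows that $\theta\ge2R^2$ from index $k_1$ until time $e^D$. By (22), $L\ge\ell-1$ at these iterates, as it was on $\mathcal U$. Finally, $L_0=R^2/2+O(1)$ gives
$$\ell-1\ge L_0-3\log L_0-C,\qquad D\ge c\,e^{L_0/2}/L_0^2.$$
All sufficiently small constant steps are stable, so the same bounds hold for the gradient flow. ∎
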